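# The Risk of Stein's Rule, One Ray at a Time

Claude

*Autonomous unpublished manuscript*

For $k\ge 3$ normal means with unit variances and squared error loss, we derive the exact risk of the James–Stein rule by holding the direction of the observation fixed. The rule then improves on the MLE because the derivative of $r^{k-2}e^{-(r-a)^2/2}$ integrates to zero over $(0,\infty)$. The same identity gives the Efron–Morris value $2/k$ for the relative savings loss under a centered normal prior. In the later sections we obtain Baranchik's theorem without smoothness assumptions, and shorten the proof that truncated Bayes rules with truncation points in $[1,2]$ are noncomparable.

## 1. A ONE-DIMENSIONAL DERIVATION OF THE JAMES–STEIN RISK

Our aim is a shorter proof of the central result of Efron and Morris [4], their Theorem 1 together with its Corollary 1. These give the Bayes risk of the James–Stein rule [7] and its risk at every parameter point. This section contains the whole proof, which needs only polar coordinates and the fundamental theorem of calculus. Section 2 compares it with earlier proofs. Sections 3 and 4 treat the larger class of rules in Theorem 3 of [4]. The other theorems of [4] are not considered.

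Let $k\ge3$, and observe

$$\mathbf x\mid\boldsymbol\theta\sim N_k(\boldsymbol\theta,I),\qquad S=\|\mathbf x\|^2,\qquad m=k-2. \tag{1.1}$$

A rule $\boldsymbol\delta$ has risk $R(\boldsymbol\theta,\boldsymbol\delta)=E_\theta\|\boldsymbol\delta-\boldsymbol\theta\|^2/k$, so the MLE $\boldsymbol\delta^0=\mathbf x$ has risk 1. The James–Stein rule is

$$\boldsymbol\delta^1=(1-m/S)\,\mathbf x. \tag{1.2}$$

This rule moves $\mathbf x$ along its own line through the origin, which suggests fixing the direction. Write

$$\mathbf x=r\mathbf u,\qquad r=\sqrt S,\qquad a=\mathbf u\cdot\boldsymbol\theta .$$

The volume element is $r^{k-1}dr\,d\mathbf u$, and $\|\mathbf x-\boldsymbol\theta\|^2=(r-a)^2+\|\boldsymbol\theta\|^2-a^2$. Given $\mathbf u$, therefore, $r$ has density $r\,p(r)$ on $(0,\infty)$, where

$$p(r)=C\,r^{m}e^{-(r-a)^2/2} \tag{1.3}$$

and $C=C(a)$ is a normalizing constant. Since $m\geq1$, the conditional expectations in this section are integrals of polynomials against $e^{-(r-a)^2/2}$, and so are finite.

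*Lemma 1:* For every $\boldsymbol\theta$ and $\mathbf u$,

$$E_\theta\Big[\frac{r-a}{r}\,\Big|\,\mathbf u\Big]=E_\theta\Big[\frac mS\,\Big|\,\mathbf u\Big]. \tag{1.4}$$

*Proof:* Differentiating (1.3) gives

$$p'(r)=\Big\{\frac m{r^2}-\frac{r-a}{r}\Big\}\,r\,p(r). \tag{1.5}$$

Integrate over $(0,\infty)$. The left side gives $p(\infty)-p(0)=0$. ∎

*Theorem 1:* For $k\ge3$ and every $\boldsymbol\theta$,

$$R(\boldsymbol\theta,\boldsymbol\delta^1)=1-\frac{(k-2)^2}{k}\,E_\theta\frac1S<1. \tag{1.6}$$

*Proof:* Since $\boldsymbol\delta^1-\boldsymbol\theta=(\mathbf x-\boldsymbol\theta)-(m/r)\mathbf u$,

$$\|\boldsymbol\delta^1-\boldsymbol\theta\|^2=\|\mathbf x-\boldsymbol\theta\|^2-2m\,\frac{r-a}{r}+\frac{m^2}{S}.$$

By Lemma 1,

$$E_\theta\big[\|\boldsymbol\delta^1-\boldsymbol\theta\|^2\mid\mathbf u\big]+m^2E_\theta\big[1/S\mid\mathbf u\big]=E_\theta\big[\|\mathbf x-\boldsymbol\theta\|^2\mid\mathbf u\big]. \tag{1.7}$$

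All three terms are positive. Averaging over $\mathbf u$ gives $kR(\boldsymbol\theta,\boldsymbol\delta^1)+m^2E_\theta(1/S)=k$, which proves (1.6) and also shows that $E_\theta(1/S)$ is finite. ∎

Now give $\boldsymbol\theta$ the prior $N_k(\mathbf 0,AI)$, $A\ge0$, and put $B=1/(A+1)$. Write $E_B$ for expectation over both $\boldsymbol\theta$ and $\mathbf x$, and $R(B,\boldsymbol\delta)$ for the Bayes risk. The Bayes rule $\boldsymbol\delta^*=(1-B)\mathbf x$ has error $(1-B)(\mathbf x-\boldsymbol\theta)-B\boldsymbol\theta$, so its Bayes risk is $(1-B)^2+B^2A=1-B$. The relative savings loss of [4] is

$$\mathrm{RSL}(B,\boldsymbol\delta)=\frac{R(B,\boldsymbol\delta)-R(B,\boldsymbol\delta^*)}{R(B,\boldsymbol\delta^0)-R(B,\boldsymbol\delta^*)}=\frac{R(B,\boldsymbol\delta)-(1-B)}{B}.$$

*Corollary 1:* For $k\ge3$ and every $B\in(0,1]$,

$$R(B,\boldsymbol\delta^1)=1-\frac{k-2}{k}B,\qquad \mathrm{RSL}(B,\boldsymbol\delta^1)=\frac2k. \tag{1.8}$$

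*Proof:* At $\boldsymbol\theta=\mathbf 0$ we have $a=0$, and Lemma 1 gives

$$E(m/\chi^2_k)=1. \tag{1.9}$$

Under the prior, $\mathbf x\sim N_k(\mathbf 0,I/B)$, so $E_B(m/S)=B$. Averaging (1.6) over $\boldsymbol\theta$ gives the first formula, and the second follows by substitution. ∎

Equations (1.8) and (1.6) are Theorem 1 and Corollary 1 of [4], obtained in the opposite order. Equation (1.7) says more: the James–Stein rule beats the MLE conditionally on each direction $\mathbf u$, even one pointing away from $\boldsymbol\theta$. The dimension enters in one place. The constant $k-2$ is the exponent in (1.3), and $k\ge3$ is the condition for $p(0)=0$.

## 2. COMPARISON WITH EARLIER PROOFS

James and Stein [7] calculated the risk by representing the noncentral chi-square distribution as a Poisson mixture. Efron and Morris [4] begin with the Bayes risk, which follows quickly from the posterior distribution and chi-square moments. To reach a fixed $\boldsymbol\theta$ they need rotational invariance and the completeness of a gamma family. Brown and Zhao [3] give a geometrical explanation, which they point out is not a proof.

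The simplest earlier proof known to us is Stein's [9], reviewed in [2]. It rests on the identity

$$E_\theta\,(\mathbf x-\boldsymbol\theta)\cdot\mathbf g(\mathbf x)=E_\theta\operatorname{div}\mathbf g(\mathbf x), \tag{2.1}$$

applied to $\mathbf g=\mathbf x/S$. Both that proof and ours expand the square. To obtain (1.6) and (1.8) in full, Stein's route must also do the following.

1. Prove (2.1), by integration by parts in each coordinate, for a class of functions wide enough to include the unbounded field $\mathbf x/S$.
2. Check that $\mathbf x/S$ belongs to that class. This requires absolute continuity on almost every coordinate line, and $E_\theta(1/S)<\infty$. The latter is ordinarily checked in polar coordinates.
3. Calculate the partial derivatives of $\mathbf x/S$ and add them.
4. Evaluate $E(1/\chi_k^2)$.

In Section 1 the polar coordinates of step 2, together with the single derivative (1.5), do the work of all four steps. The volume element cancels the singularity, so the only function differentiated is smooth. The finiteness of $E_\theta(1/S)$ comes out as a conclusion, and the chi-square moment is the case $a=0$ of the same lemma. This is the sense in which the proof is simpler. Stein's identity remains the more general tool, since it applies to rules that move $\mathbf x$ off its line.

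Lemma 1 has close relatives. Its average over $\mathbf u$ is (2.1) for $\mathbf g=\mathbf x/S$. For fixed $\mathbf u$ it is an instance of Hudson's identity [6] for one-parameter exponential families. Integrating the derivative of $r^{k-2}f^2$ along rays is also the familiar way to prove Hardy's inequality in $k$ dimensions; here $f^2$ is the normal density. Conditioning appears in [2] as well, but on the distance $\|\mathbf x-\boldsymbol\theta\|$ and in combination with Stokes' theorem. Our contribution is the observation that fixing the direction reduces the whole theorem to (1.5). We do not know of an earlier proof arranged in this way.

## 3. BARANCHIK'S RULES, RAY BY RAY

Consider now the rules

$$\boldsymbol\delta_\tau=\Big(1-\frac{m\,\tau(\mathbf x)}{S}\Big)\mathbf x. \tag{3.1}$$

Baranchik [1] proved that they are minimax when $\tau$ is a nondecreasing function of $S$ with values in $[0,2]$; see also Strawderman [10]. Section 3 of [4] cites this result, and proves the weaker statement about Bayes risks by a correlation argument. On a ray, the same kind of argument gives the full result.

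*Theorem 2:* Let $k\geq3$, and let $\tau$ be measurable, with values in $[0,2]$, and nondecreasing along each ray from the origin. Then for every $\boldsymbol\theta$,

$$R(\boldsymbol\theta,\boldsymbol\delta_\tau)\le1-\frac{m^2}{k}\,E_\theta\frac{\tau(2-\tau)}{S}, \tag{3.2}$$

with equality if and only if $\tau$ is constant on almost every ray. In particular $R(\boldsymbol\theta,\boldsymbol\delta_\tau)<1$, unless on almost every ray $\tau$ is identically 0 or identically 2.

*Proof:* Expanding the square as before,

$$\|\boldsymbol\delta_\tau-\boldsymbol\theta\|^2=\|\mathbf x-\boldsymbol\theta\|^2-\frac{m^2\tau(2-\tau)}{S}+2m\tau\Big\{\frac mS-\frac{r-a}{r}\Big\}.$$

Each term is integrable, because $\tau$ is bounded and $E_\theta(1/S)<\infty$. By (1.5), the last term has conditional expectation $2m\int_0^\infty\tau(r\mathbf u)p'(r)\,dr$ given $\mathbf u$.

The function $p'/p=m/r-r+a$ decreases strictly from $+\infty$ to $-\infty$. Hence $p'$ is positive before some point $r_0$ and negative after it. Since $\int_0^\infty p'\,dr=0$,

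$$\int_0^\infty\tau(r\mathbf u)\,p'(r)\,dr=\int_0^\infty\{\tau(r\mathbf u)-\tau(r_0\mathbf u)\}\,p'(r)\,dr\le0 .$$

The last integrand is nowhere positive, and its integral vanishes exactly when $\tau$ is constant on the ray. Averaging over $\mathbf u$ completes the proof. ∎

*Note 1:* The choice $\tau=\min\{1,S/m\}$ gives the positive part James–Stein rule, which therefore dominates the MLE.

*Note 2:* The function $\tau$ is never differentiated. It may have jumps, and may depend on the direction in any measurable way. Maruyama [8] treats direction-dependent rules built from $\ell_p$ norms by means of (2.1), assuming absolute continuity.

*Note 3:* Scale invariant estimators of $B$, discussed in Section 7 of [4], lead to rules (3.1) in which $\tau$ depends only on $\mathbf u$. The completeness argument there yields only the risk averaged over spheres. When $0\le\tau\le2$, equality in (3.2) gives the risk at each $\boldsymbol\theta$.

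## 4. NONCOMPARABILITY OF TRUNCATED BAYES RULES

From here on $\tau$ depends only on $S$. Let $h$ be a nonzero measure on $(0,1]$, possibly of infinite mass, with

$$\int B\,h(dB)<\infty. \tag{4.1}$$

Let $f_B(S)$ be the density of $\chi^2_k/B$, and define

$$f_h(S)=\int f_B(S)\,h(dB),\qquad \tau_h^*(S)=\frac{S}{m\,f_h(S)}\int B\,f_B(S)\,h(dB). \tag{4.2}$$

Both integrals are positive. They are finite by (4.1), since $f_B(S)$ is a constant multiple of $B^{k/2}S^{k/2-1}e^{-BS/2}$. The function $\tau_h^*$ gives the formal Bayes rule against $h$.

As in [4], suppose that $\tau_h^*$ is nondecreasing and that $t\le\lim_{S\to\infty}\tau_h^*(S)$. The *truncated Bayes rule* is then (3.1) with

$$\tau=\min\{t,\tau_h^*\}, \tag{4.3}$$

and $\tau(S)\to t$ as $S\to\infty$. A point mass at $B=1$ with $t=1$ gives the positive part rule. For $1\le t\le2$ every truncated Bayes rule dominates the MLE, by Theorem 2, because $\tau>0$ and $\tau\le S/m$. We identify rules that agree almost everywhere.

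*Theorem 3:* Let $k\ge 3$, and let $\boldsymbol\delta_\tau$ be a truncated Bayes rule with $1\le t\le2$. Let $\sigma(S)$ be nondecreasing with values in $[0,2]$. If $R(\boldsymbol\theta,\boldsymbol\delta_\sigma)\le R(\boldsymbol\theta,\boldsymbol\delta_\tau)$ for all $\boldsymbol\theta$, then $\sigma=\tau$ almost everywhere.

*Proof:* Under the normal prior, $E_B(\boldsymbol\theta\mid\mathbf x)=(1-B)\mathbf x$. The posterior expectation of $\|\boldsymbol\delta_\sigma-\boldsymbol\theta\|^2$ is therefore $(m\sigma-BS)^2/S$ plus a term not involving $\sigma$. Subtracting the same expression for $\tau$ and using the hypothesis, we get

$$D(B)\equiv E_B\Big[(\sigma-\tau)\Big(\frac{\sigma+\tau}{S}-\frac{2B}{m}\Big)\Big]\le0,\qquad 0<B\le1. \tag{4.4}$$

Write $S=W/B$ with $W\sim\chi_k^2$. The integrand in (4.4) is at most $B(8/W+4/m)$ in absolute value, and by (1.9) this bound has expectation $12B/m$.

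Let $s=\lim_{S\to\infty}\sigma(S)$. By dominated convergence,

$$\lim_{B\to0}D(B)/B=(s-t)(s+t-2)/m .$$

This would be positive if $s>t$, since $t\ge1$. Hence $\sigma\le s\le t$ everywhere.

Next integrate (4.4) against $h$. The same bound and (4.1) justify Fubini's theorem, and (4.2) gives

$$0\ge\int D(B)\,h(dB)=\int_0^\infty\big\{(\sigma-\tau)^2+2(\sigma-\tau)(\tau-\tau_h^*)\big\}\frac{f_h(S)}{S}\,dS .$$

The product $(\sigma-\tau)(\tau-\tau_h^*)$ is zero where $\tau_h^*\le t$. Elsewhere $\sigma\le t=\tau<\tau_h^*$, so the product is nonnegative. It follows that $\sigma=\tau$ almost everywhere. ∎

*Corollary 2:* For $k\geq3$, any two distinct truncated Bayes rules with truncation points in $[1,2]$ are noncomparable: each has strictly smaller risk than the other at some $\boldsymbol\theta$.

*Proof:* Apply Theorem 3 with each rule in turn as $\boldsymbol\delta_\tau$ and the other as $\boldsymbol\delta_\sigma$. ∎

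Corollary 2 is Theorem 3 of [4]. The two ideas in this section, letting $B\to0$ and minimizing separately for each $S$, are due to Efron and Morris. Taking them in the order above removes their division into cases and their lemma on the dependence of the Bayes risk on $t$, and it handles proper and improper $h$ together.
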